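# Cooperation Preference Aware Shapley Value: Sharp Computational Thresholds for Supermodular Preferences

Claude

*Autonomous unpublished manuscript*

***Abstract*— The cooperation preference aware Shapley value averages marginal contributions over a Gibbs distribution on the arrival orders of $N$ players. Its known polynomial-time guarantees require very weak preferences. We determine where worst-case tractability ends when an order is scored by summing a supermodular aggregate preference over its prefixes. The deciding parameter is the strength $\kappa$, which is $N$ times the sensitivity times the largest range of a player's marginal preference. Under any fixed bound on $\kappa$ below $4$, a random swap walk approximates the value in polynomial time, with small error relative to the largest marginal contribution. Under any bound above $4$, no polynomial-time algorithm does so unless NP = RP, even if the payoff depends on only three players. For additive preferences on balanced networks, where degrees are nearly equal and each link is a small part of a degree, the threshold is exactly $\pi^2$. The positive results rest on a Bochner inequality that follows a pair of adjacent players through the ordering.**

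***Index Terms*— Shapley value, cooperation preferences, spectral gap, computational threshold, random permutations.**

## I. Introduction

The Shapley value [1] pays each player its expected marginal contribution when players arrive in a uniformly random order. Its uses range from settling revenue between Internet providers [2] to explaining predictions [3]. Uniform arrival ignores who wants to work with whom, so Xie and Lui [4] introduced the *cooperation preference aware Shapley value*. A preference graph assigns an aggregate preference to every coalition. Orders that pass through preferred coalitions become more likely, to an extent set by a sensitivity parameter $\alpha$.

*Example 1 (A Task for Three Workers): Among $N$ workers, a task pays $1$ exactly when workers $u,v,n$ all take part. Call this game $V_{uvn}$. The classical value pays each of the three $1/3$. The preference aware value pays $n$ the probability that it arrives after both $u$ and $v$, which depends on the entire preference graph.*

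Sampling these orders is much harder than sampling uniform ones.

*Example 2 (Limits of the Known Guarantees): Let the friendships form a ring, and let a coalition's preference be the total weight of its links. The mixing guarantee of [4] requires $\alpha=O(N^{-3})$. Its importance sampling guarantee requires $\alpha=O(N^{-2}\log N)$ and conditions on the payoff. Yet moving one worker changes the log-probability of an order by $O(\alpha N)$, so the natural scale is $\alpha\approx1/N$.*

For larger $\alpha$, Xie and Lui run a random walk on orders. Its running time depends on a spectral gap that they could not bound, which they name as a limitation. We ask: *(1) Up to what sensitivity does this walk converge in polynomial time? (2) Can another algorithm go further?* We answer both questions in the worst case for supermodular aggregate preferences, a class that includes the example in [4]. In terms of the strength $\kappa$ of Definition 1, our contributions are as follows.

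- For every supermodular aggregate preference with $\kappa<4$, we bound the spectral gap explicitly. The adjacent-swap walk loses at most a factor $1-\kappa/4$ relative to the uniform case. In Example 2 this covers all $\alpha<1/N$.
- For additive preferences on sufficiently balanced networks, we prove rapid mixing under any fixed bound $\kappa\le\kappa_0<\pi^2$. This includes all regular graphs of large enough constant degree.
- We prove that both constants are optimal for every algorithm, unless NP = RP. Above them, even the game in Example 1 cannot be approximated within a small additive constant.

Section II defines the model. Sections III and IV give the algorithmic and hardness results. Section V gives applications, Section VI discusses related work, and Section VII concludes. All proofs are in the appendices.

## II. The Model & Problem Formulation

### A. Cooperation Preference Aware Shapley Value

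Let $\mathcal N=\{1,\dots,N\}$, with $N\ge3$. We write $S+u$ for $S\cup\{u\}$ and $S-u$ for $S\setminus\{u\}$. An ordering $\sigma$ has prefixes $S_k=\{\sigma_1,\dots,\sigma_k\}$. Given an aggregate preference $\Gamma:2^{\mathcal N}\to\mathbb R$ and $\alpha\ge0$, put $G=\alpha\Gamma$ and

$$\mu(\sigma)=\frac1Z\exp\Big(\sum_{k=0}^N G(S_k)\Big).\tag{1}$$

This is the pair-wise preference model of [4, Eqs. (8), (9)]. For a payoff function $V$, let $\Delta(\sigma,n)=V(S+n)-V(S)$, where $S$ is the set of players preceding $n$. The value of player $n$ is

$$\phi_n(V)=\mathbb E_{\sigma\sim\mu}\,\Delta(\sigma,n).$$

### B. The Strength of Preferences

Write $\partial_uG(S)=G(S+u)-G(S)$ and $\partial_{uv}G=\partial_u\partial_vG$.

*Definition 1: The preference is* supermodular *if $\partial_{uv}\Gamma(S)\ge0$ for all distinct $u,v\notin S$. Its* strength *is*

$$\kappa=N\max_u\big[\partial_uG(\mathcal N-u)-\partial_uG(\emptyset)\big].$$

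Supermodularity says that a player adds more to a larger coalition. Given weights $w_{uv}\in[0,1]$ with $w_{uu}=0$, let $w(S)=\sum_{u,v\in S}w_{uv}$. The *additive* preference $\Gamma(S)=w(S)$ is supermodular. So is the *exponential* preference $\Gamma(S)=\exp w(S)$ of [4, Eq. (7)].

Let $d_u=\sum_v(w_{uv}+w_{vu})$ and $d=\max_ud_u$. The additive preference has $\kappa=\alpha Nd$.

*Definition 2: A network with $d>0$ is $\delta$-*balanced *if $d_u\ge(1-\delta)d$ and $w_{uv}+w_{vu}\le\delta d$ for all $u,v$.*

Every unweighted regular graph of degree at least $1/\delta$ is $\delta$-balanced.

### C. Problem Formulation

Let $\|\Delta\|_\infty=\max_{\sigma,n}|\Delta(\sigma,n)|$.

*Problem 1: Given access to $G$ and $V$, and $\epsilon,\zeta\in(0,1)$, compute estimates satisfying $|\hat\phi_n-\phi_n(V)|\le\epsilon\|\Delta\|_\infty$ for all $n$, with probability at least $1-\zeta$.*

## III. Sampling Algorithms

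### A. A Swap Walk Based Algorithm

Let $\sigma^k$ be $\sigma$ with positions $k$ and $k+1$ exchanged. Algorithm 1 uses the walk of [4, Algorithm 4], restricted to neighboring positions. Each step needs two evaluations of $G$.

> **Algorithm 1** Swap Walk Estimator
>
> **Require:** $G$, $V$, walk length $T$, sample size $K$.
> 1. Let $\sigma^{(0)}$ list the players in decreasing order of $\partial_uG(\emptyset)$.
> 2. Run $K$ independent walks of $T$ steps from $\sigma^{(0)}$. In each step, draw $k\in\{1,\dots,N-1\}$ uniformly and move from $\sigma$ to $\sigma^k$ with probability $\mu(\sigma^k)/(\mu(\sigma)+\mu(\sigma^k))$.
> 3. Return, for each $n$, the average of $\Delta(\sigma,n)$ over the $K$ final orderings.

Let $\gamma$ be the largest number such that every function $f$ satisfies

$$\gamma\,\mathrm{Var}_\mu f\le\mathcal E(f):=\sum_{\{\sigma,\sigma^k\}}\frac{\mu(\sigma)\mu(\sigma^k)}{\mu(\sigma)+\mu(\sigma^k)}\big(f(\sigma)-f(\sigma^k)\big)^2 .$$

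The walk in Algorithm 1 has spectral gap $\gamma/(N-1)$. The walk of [4] proposes any two positions, so its gap is at least $\gamma/\binom N2$.

### B. Supermodular Preferences

*Theorem 1: If $\Gamma$ is supermodular and $\kappa<4$, then*

$$\gamma\ge\Big(1-\frac\kappa4\Big)\Big(1-\cos\frac\pi N\Big).$$

Theorem 1 places no condition on the network or on the size of individual interactions. At $\alpha=0$ it holds with equality [5].

### C. Additive Preferences on Balanced Networks

*Theorem 2: For every $\kappa_0<\pi^2$ there are $\delta,c>0$ such that $\gamma\ge c/N^2$ whenever $\Gamma$ is additive, the network is $\delta$-balanced, and $\kappa\le\kappa_0$.*

The constants do not depend on $N$, so the network may be sparse. Both theorems give a running time that can be fixed in advance.

*Corollary 1: For supermodular $\Gamma$, Algorithm 1 solves Problem 1 if*

$$T\ge\frac{N-1}{\gamma}\Big(N\ln N+\kappa N+\ln\frac2\epsilon\Big),\qquad K\ge\frac8{\epsilon^2}\ln\frac{2N}\zeta .$$

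*Under Theorem 1 with $\kappa\le\kappa_0<4$, or under Theorem 2, it suffices to take $T=O(N^4\log(N/\epsilon))$. The walk of [4] needs at most a factor $N$ more steps.*

### D. Discussions

**Where the constants come from.** We follow two adjacent players as they move together past all the others. This reduces the spectral gap to a one-dimensional inequality, in the limit $\int z^2\,dm\le\int z'^2\,dt$ for functions $z$ vanishing at $0$ and $1$. The measure $m$ has mass at most $\kappa$ and records where the pair meets its friends.

A point mass at $1/2$ is the worst case, and it gives the constant $4$. On a balanced network, we show that the friends are spread almost uniformly under every distribution that could obstruct mixing. The uniform measure gives $\pi^2$.

## IV. Hardness

*Theorem 3: Fix one of the following classes of instances with $\kappa\le\kappa_0$.*

*(a) $\kappa_0>4$, and $\Gamma$ is supermodular and given by an explicit formula.*

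*(b) $\kappa_0>\pi^2$, the network is $\delta$-balanced for an arbitrary fixed $\delta>0$, and $\Gamma$ is additive. The same statement holds with exponential $\Gamma$.*

*There is $\epsilon>0$ such that, unless NP = RP, no randomized polynomial-time algorithm estimates $\phi_n(V_{uvn})$ within $\epsilon$, with probability at least $2/3$, for all instances in the class and all distinct $u,v,n$.*

The instances in (a) come from a preference graph, as in [4]. Their aggregate preference is additive, plus a bonus for having more than half of a community present.

Above the threshold, identical communities spontaneously separate into early and late arrivals. Weak links between communities then make the walk's target distribution encode a hard quadratic program. The table collects the resulting bounds.

| Class | Polynomial time | Hard unless NP = RP |
|---|---|---|
| Supermodular | $\kappa_0<4$ | $\kappa_0>4$ |
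| Additive, $\delta$-balanced with $\delta$ small in terms of $\kappa_0$ | $\kappa_0<\pi^2$ | $\kappa_0>\pi^2$ |
| Additive or exponential, any network | $\kappa_0<4$ | $\kappa_0>\pi^2$ |

## V. Applications

### A. Crowdsourcing on a Friendship Graph

Give each friendship weight $1$ in both directions, and use the additive preference. If every worker has at most $k$ friends, Theorem 1 covers $\alpha<2/(Nk)$. For $k$-regular graphs, Theorem 2 extends this to $(\pi^2-o(1))/(2Nk)$ as $k\to\infty$.

On a regular graph, $\mu(\sigma)$ is proportional to $\exp(-\alpha\sum_{uv}|\mathrm{pos}(u)-\mathrm{pos}(v)|)$, where the sum runs over friendships. The same walk therefore samples the Gibbs distribution of minimum linear arrangement in this range.

### B. Individual Priorities

Trust or cost can be modeled by adding $\sum_{u\in S}h_u$ to $G(S)$. This changes neither supermodularity nor $\kappa$. Theorem 1 thus allows individual priorities of any size alongside the cooperation preferences.

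## VI. Related Work

**Random order values.** Values based on non-uniform orders were studied by Kalai and Samet [6] and Weber [7]. The model and the swap walk considered here are due to Xie and Lui [4]. Lee et al. [8] study priority-aware values with other order distributions and assess mixing empirically.

**Mixing on permutations.** Greaves and Zhu [9] proved Fill's gap conjecture, which implies the case $\kappa=0$ of Theorem 1. Their swap probabilities depend only on the two players being swapped, whereas ours also depend on the preceding coalition.

Distributions of the form (1) are path complexes in the sense of Leake, Lindberg and Oveis Gharan [10]. Their criterion and its extensions [11], [12] use the worst second eigenvalue on three consecutive positions. In Example 2, one friendship raises this eigenvalue to $1/2+\Theta(\alpha)$, so these criteria stop at $\alpha=O(N^{-2})$. Our inequality charges each friendship only once along the whole ordering.

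Expanding the square of a generator is the Bochner method [13], used recently in [9], [12], [14]. The derivation of mean-field equations from conditional expectations in Appendix C follows an idea of Chatterjee [15].

**Computational thresholds.** Sharp thresholds are known for the hard-core model [16], [17] and the Ising model at fixed magnetization [18]. Encoding a hard problem in the phases of gadgets is Sly's idea [17], and mean-field gadgets are used in [19]. Phase transitions for other Gibbs measures on permutations appear in [20]. The limit $\alpha\to\infty$ of (1) is submodular linear ordering, which is NP-hard [21]. Our reduction starts from the quadratic programs of Arora et al. [22].

## VII. Conclusion

The worst-case computational threshold of the cooperation preference aware Shapley value is $\kappa=4$ for supermodular preferences and $\kappa=\pi^2$ for additive preferences on balanced networks. In both cases the swap walk reaches the threshold.

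We do not settle the endpoints. For additive preferences on arbitrary networks, and for exponential preferences, we only place the threshold in $[4,\pi^2]$. Our hard instances use weighted graphs, and particular networks may remain easy above the thresholds.

## Appendix A: A Bochner Inequality for Orderings

Put $p(S)=\exp G(S)$. For a family $\mathcal F$ of nested sets, put $\mu[\mathcal F]=Z^{-1}\prod_{S\in\mathcal F}p(S)$. An *edge* $e$ is a pair $\{\sigma,\sigma^k\}$. We identify it with the family of their common prefixes, so $\mu[e]=\mu(\sigma)/p(S_k)$.

Write $\nabla_kf(\sigma)=f(\sigma)-f(\sigma^k)$, and define the auxiliary operator

$$Lf(\sigma)=\sum_{k=1}^{N-1}\frac{\nabla_kf(\sigma)}{p(S_k)} .$$

In $L^2(\mu)$ we have $\langle\tilde f,Lf\rangle=\sum_e\mu[e]\,\nabla_e\tilde f\,\nabla_ef$. Thus $L$ is self-adjoint, and its kernel consists of the constants.

Suppose $e$ swaps players $a<b$ that immediately follow the prefix $T$. Put $\omega_e=f(\dots ab\dots)-f(\dots ba\dots)$, and define $z_e\ge0$ by

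$$z_e^2=\mu[e]^2\omega_e^2\Big(\frac1{\mu(\sigma)}+\frac1{\mu(\sigma^k)}\Big)=\mu[e]\,\omega_e^2\Big(\frac1{p(T+a)}+\frac1{p(T+b)}\Big).\tag{2}$$

*Lemma 1: If $\|Lf\|^2\ge\gamma_0\sum_ez_e^2$ for all $f$, where $\gamma_0>0$, then $\gamma\ge\gamma_0$.*

*Proof:* Given $\tilde f$ of mean zero, solve $Lf=\tilde f$. By Cauchy–Schwarz,

$$\|\tilde f\|^2=\sum_e\mu[e]\nabla_ef\,\nabla_e\tilde f\le\Big(\sum_ez_e^2\Big)^{1/2}\mathcal E(\tilde f)^{1/2}\le\gamma_0^{-1/2}\|\tilde f\|\,\mathcal E(\tilde f)^{1/2}.\qquad\blacksquare$$

Let $\Omega_{ab}$ be the set of edges that swap $a$ and $b$. Merging $a$ and $b$ into one player $*$ identifies $\Omega_{ab}$ with the orderings of $N-1$ players. Write $e\sim e'$ if two such orderings differ by an adjacent swap.

If this swap moves $*$, then $e,e'$ are opposite sides of a *hexagon*, formed by the six orders of three consecutive players. Otherwise they are opposite sides of a *square*, formed by two disjoint swaps. Summing over unordered pairs in $\Omega_{ab}$, define

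$$Q_{ab}=\sum_{e\in\Omega_{ab}}z_e^2-2\sum_{\substack{e\sim e'\\ \text{hexagon}}}\mu[e\cap e']\,\omega_e\omega_{e'}+\sum_{\substack{e\sim e'\\ \text{square}}}\mu[e\cap e'](\omega_e-\omega_{e'})^2 .$$

*Lemma 2: For every $G$ and $f$, $\ \|Lf\|^2\ge\sum_{a<b}Q_{ab}$.*

*Proof:* Expand

$$\|Lf\|^2=\sum_\sigma\sum_{k,l}\frac{\mu(\sigma)}{p(S_k)p(S_l)}\nabla_kf(\sigma)\nabla_lf(\sigma).$$

The terms with $k=l$ give $\sum_ez_e^2$. For $k\ne l$, the coefficient is $\mu[\mathcal F]$, where $\mathcal F$ omits the prefixes of sizes $k$ and $l$. It is constant on the corresponding square or hexagon.

On a square with values $f_{00},f_{01},f_{10},f_{11}$, the sum of $\nabla_kf\nabla_lf$ is $(f_{00}-f_{01}-f_{10}+f_{11})^2$. This equals $(\omega_e-\omega_{e'})^2$ for either pair of opposite sides. Assign the term $(k,l)$ to one pair and the term $(l,k)$ to the other.

On a hexagon with players $a,b,c$, put $A_c=f(abc)-f(bac)$ and $B_c=f(cab)-f(cba)$. Define $A_a,A_b,B_a,B_b$ by cyclic rotation. At the vertex with first player $x$ and last player $y$, the product $\nabla_kf\nabla_{k+1}f$ equals $B_xA_y$. Both $\sum_xA_x$ and $\sum_xB_x$ equal the alternating sum of $f$ over the hexagon. Hence

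$$\sum_{x\ne y}B_xA_y=\Big(\sum_xA_x\Big)^2-\sum_xA_xB_x\ge-\sum_xA_xB_x .$$

Each $A_xB_x$ equals $\omega_e\omega_{e'}$ for one pair of opposite sides. The factor $2$ comes from the two orders of $k$ and $k+1$. ∎

Fix an ordering $\tau$ of $\mathcal N-a-b$, with prefixes $T_0,\dots,T_{N-2}$. Its *track* consists of the edges $e_0,\dots,e_{N-2}$, where $e_i$ places $*$ right after $T_i$. The tracks partition $\Omega_{ab}$, and the hexagon pairs are exactly the pairs $e_i,e_{i+1}$.

Abbreviate $z_i=z_{e_i}$ and $\omega_i=\omega_{e_i}$, and set $z_{-1}=z_{N-1}=0$. Put

$$D=\sum_{i=-1}^{N-2}(z_i-z_{i+1})^2,\qquad\eta_i=\tfrac14(\partial_{ac}G+\partial_{bc}G)(T_i),\quad c=\tau_{i+1}.$$

*Lemma 3: If $G$ is supermodular, then $Q_{ab}\ge\sum_\tau B_\tau$, where*

$$B_\tau=\frac D2-\sum_{i=0}^{N-3}\big(\exp(\eta_i)-1\big)z_iz_{i+1}.$$

*Proof:* Let $T=T_i$, $c=\tau_{i+1}$ and $\mathcal F=e_i\cap e_{i+1}$. Then

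$$\mu[e_i]=\mu[\mathcal F]\,p(T+a+b),\qquad\mu[e_{i+1}]=\mu[\mathcal F]\,p(T+c).\tag{3}$$

Applying the AM–GM inequality in (2) gives

$$z_iz_{i+1}\ge\frac{2\mu[\mathcal F]\,|\omega_i\omega_{i+1}|\,\sqrt{p(T+a+b)\,p(T+c)}}{[\,p(T+a)\,p(T+b)\,p(T+a+c)\,p(T+b+c)\,]^{1/4}} .$$

The ratio of the $p$-factors is $\exp(\frac12\partial_{ab}G(T)-\eta_i)\ge\exp(-\eta_i)$. So $2\mu[\mathcal F]|\omega_i\omega_{i+1}|\le\exp(\eta_i)z_iz_{i+1}$. Now drop the square terms of $Q_{ab}$ and use $\sum z_i^2-\sum z_iz_{i+1}=D/2$. ∎

We use two facts about $D$:

$$D\ge2\Big(1-\cos\frac\pi N\Big)\sum_iz_i^2,\qquad z_iz_{i+1}\le\frac{N-1}4D .\tag{4}$$

The first is the lowest Dirichlet eigenvalue of a path. For the second, $z_i+z_{i+1}$ is a signed sum of $N-1$ of the increments. Hence $4z_iz_{i+1}\le(z_i+z_{i+1})^2\le(N-1)D$.

## Appendix B: Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1:* The $\eta_i$ are nonnegative. Their sum telescopes along a track, so supermodularity gives $\sum_i\eta_i\le\kappa/(2N)$. Using convexity, $\kappa<4$, and $\exp(2/N)\le(N+1)/(N-1)$,

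$$\sum_i\big(\exp(\eta_i)-1\big)\le\exp\Big(\frac\kappa{2N}\Big)-1\le\frac\kappa4\Big(\exp\frac2N-1\Big)\le\frac{\kappa}{2(N-1)} .$$

By (4),

$$B_\tau\ge\Big(1-\frac\kappa4\Big)\frac D2\ge\Big(1-\frac\kappa4\Big)\Big(1-\cos\frac\pi N\Big)\sum_iz_i^2 .$$

Sum over all tracks and pairs, and apply Lemmas 1–3. ∎

*Proof of Corollary 1:* The function $G(S)-G(\emptyset)-\sum_{u\in S}\partial_uG(\emptyset)$ takes values in $[0,\kappa]$. The ordering $\sigma^{(0)}$ maximizes the contribution of the subtracted part to (1). Hence $\mu(\sigma^{(0)})\ge\exp(-\kappa N)/N!$.

Both walks are averages of orthogonal projections, so their spectra are nonnegative. After $T$ steps, the total variation distance to $\mu$ is therefore at most $\frac12\mu(\sigma^{(0)})^{-1/2}\exp(-T\cdot\mathrm{gap})\le\epsilon/4$; see [23, Ch. 12]. The bias is at most $\epsilon\|\Delta\|_\infty/2$. Hoeffding's inequality and a union bound over players bound the sampling error by the same amount. ∎

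## Appendix C: Proof of Theorem 2

Put $J_{uv}=\alpha N(w_{uv}+w_{vu})$, so that $G(S)=\frac1{2N}\sum_{u,v\in S}J_{uv}$. The row sums of $J$ lie in $[(1-\delta)\kappa,\kappa]$, and its entries are at most $\delta\kappa$. Also $0\le G\le5$ and $N>1/\delta$.

Constants in $O(\cdot)$ are absolute. The notation $o(1)$ refers to $\delta\to0$ and is uniform in everything except $\kappa_0$.

Fix $a<b$, and put $J_{*v}=J_{av}+J_{bv}$ and $J_{**}=0$. Define

$$W=\sum_{e\in\Omega_{ab}}\mu[e]\omega_e^2,\qquad\mathcal E_{ab}=\sum_{e\sim e'}\mu[e\cap e'](\omega_e-\omega_{e'})^2 .$$

By (2), $2\exp(-5)W\le\sum_{e\in\Omega_{ab}}z_e^2\le2W$. By Lemmas 1 and 2, it suffices to prove $Q_{ab}\ge c'W/N^2$ for some $c'=c'(\kappa_0)>0$. We may assume that $W>0$ and $Q_{ab}\le W/N^2$.

**The energy is small.** Complete the square in each hexagon term and use (3). This gives $Q_{ab}\ge\mathcal E_{ab}+\sum_e\mu[e]\omega_e^2U_e$, where $T$ is the prefix preceding $*$ and

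$$U_e=\frac1{p(T+a)}+\frac1{p(T+b)}-\frac1{p(T)}-\frac1{p(T+a+b)} .$$

(At an end of a track, one subtracted term is absent, which only helps.) With $x=\partial_aG(T)$ and $y=\partial_bG(T)$, supermodularity gives

$$U_e\ge-\frac{(1-\exp(-x))(1-\exp(-y))}{p(T)}\ge-\frac{\kappa^2}{N^2}.$$

Therefore

$$\mathcal E_{ab}=O(W/N^2).\tag{5}$$

**Tracks with evenly spread friends.** Put $E_i=\sum_{c\in T_i}J_{*c}-2\kappa i/N$ and $\epsilon_\tau=\max_i|E_i|$. Write $|z|^2=\sum_iz_i^2$.

Here $\eta_i=J_{*\tau_{i+1}}/(4N)$, so $\sum\eta_i^2=O(\delta/N^2)$. Summation by parts gives

$$\sum_i(E_{i+1}-E_i)z_iz_{i+1}=\sum_iE_iz_i(z_{i-1}-z_{i+1})\le2\epsilon_\tau|z|\sqrt D .$$

Together with $\exp(\eta)-1\le\eta+\eta^2$ and (4), this yields

$$B_\tau\ge\Big(\frac12-o(1)\Big)D-\frac{\kappa|z|^2}{2N^2}-\frac{\epsilon_\tau|z|\sqrt D}{2N}.$$

Bound the last term by $\theta D+\epsilon_\tau^2|z|^2/(16\theta N^2)$, where $\theta>0$ satisfies $(1-4\theta)\pi^2>\kappa_0$. By (4), $D\ge(\pi^2-o(1))|z|^2/N^2$. So for small $\delta$,

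$$B_\tau\ge N^{-2}(c_1-c_2\epsilon_\tau^2)|z|^2,\tag{6}$$

where $c_1,c_2>0$ depend only on $\kappa_0$.

Let $P$ be the distribution on $\Omega_{ab}$ proportional to $\mu[e]\omega_e^2$. Lemma 5 below gives $\mathbb E_P\epsilon_\tau^2=o(1)$. Summing (6) over tracks then gives $Q_{ab}\ge(2\exp(-5)c_1-o(1))W/N^2$, which proves the theorem.

It remains to prove Lemma 5. From here on, unmarked norms and inner products are those of $L^2[0,1]$.

*Lemma 4: Let $\rho$ be a positive step density on $[0,1]$, and let $g(t)=\int_0^t(\rho-1)$. Then $\int(\rho-1)\ln\rho\ge\pi^2\|g\|^2$.*

*Proof:* Use $(\rho-1)\ln\rho\ge2(\rho-1)^2/(\rho+1)$ and substitute $y=t+g(t)/2$. Wirtinger's inequality gives

$$\int\frac{2(\rho-1)^2}{\rho+1}dt=\int\Big(\frac{dg}{dy}\Big)^2dy\ge\pi^2\int g^2dy=\pi^2\int g^2dt .$$

The last equality holds because $\int g^2g'\,dt=0$. ∎

We also need an interpolation bound. If $F(0)=F(1)=0$ and $F(t)+Ct$ is nondecreasing, then

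$$\|F\|_\infty^2\le2C\|F\|.\tag{7}$$

Indeed, a value of magnitude $h$ forces a triangle of area $h^2/(2C)$ under $|F|$.

*Lemma 5: If (5) holds, then $\mathbb E_P\epsilon_\tau^2=o(1)$.*

*Proof:* Let $\nu$ be the distribution on $\Omega_{ab}$ proportional to $\mu[e]$. Scale $f$ so that $P=\omega^2\nu$. Put $M=N-1$, and call the merged players other than $*$ *ordinary*.

For $e\in\Omega_{ab}$ and $t\in[0,1]$, let $S(t)$ consist of the first $\lfloor Mt\rfloor$ merged players. Define

$$s_v(t)=\mathbf 1[v\in S(t)]-t,\qquad q_u=\sum_vJ_{uv}s_v,\qquad\psi(t)=G(S(t))-\frac{\kappa t^2}2 .$$

The sets $T_i$ and $S(i/M)$ differ in at most two players, so $\epsilon_\tau\le\|q_*\|_\infty+O(\delta)$. By (7) and boundedness, it suffices to show $\mathbb E_P\|q_*\|=o(1)$.

Expand $G(S(t))$, using balance and $\sum_us_u=O(1)$. This gives

$$\psi=\frac1{2N}\sum_us_uq_u+O(\delta).\tag{8}$$

*Step 1: the conditional law of one player.* Fix an ordinary player $v$ and an order of the others, with prefixes $Y_0,\dots,Y_{M-1}$. Under $\nu$, the probability that $v$ comes right after $Y_i$ is proportional to

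$$\exp\Big(G(Y_i)-\sum_{l<i}\partial_vG(Y_l)\Big).$$

Let $\rho_v$ be the step density that spreads this probability over $[i/M,(i+1)/M)$, and let $g_v(t)=\int_0^t(\rho_v-1)$.

On that interval, $Y_i$ and $S(t)$ differ in at most two players. So $G(Y_i)=G(S(t))+O(1/N)$ and $N\partial_vG(Y_i)=\kappa t+q_v(t)+O(\delta)$. Hence, up to a term independent of $t$,

$$\ln\rho_v(t)=\psi(t)-\int_0^tq_v+O(\delta).\tag{9}$$

In particular, $\rho_v$ is bounded above and below by positive absolute constants. Also, $g_v$ is within $O(1/N)$ of the conditional $\nu$-expectation of $s_v$.

*Step 2: weighted averages obey these laws under $P$.* Let $t_v$ be the total variation distance between the conditional laws of $v$'s position under $P$ and under $\nu$. Write $\mathbb E_v$ and $\mathrm{Var}_v$ for conditional moments under $\nu$. Factoring a difference of squares and applying Cauchy–Schwarz gives

$$\mathbb E_Pt_v=\tfrac12\mathbb E_\nu|\omega^2-\mathbb E_v\omega^2|\le(2\,\mathbb E_\nu\mathrm{Var}_v\,\omega)^{1/2}.$$

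The variance $\mathrm{Var}_v\,\omega$ is at most $M$ times the sum of the squared increments of $\omega$ along the positions of $v$. Each position has conditional probability $\Theta(1/N)$. Each swap moves two players, and $\mu[e\cap e']\ge\exp(-5)\mu[e]$. Thus (5) implies

$$\sum_v(\mathbb E_Pt_v)^2=O(1).$$

Now take fixed weights $0\le a_v=O(\delta)$ on the ordinary players, with $\sum a_v=O(1)$. Put $R=\sum_va_v(s_v-g_v)$.

Moving one ordinary player changes each $S(t)$ in at most two players. It therefore changes $\sum a_us_u$, $\psi$ and every $q_u$ by $O(\delta)$, uniformly in $t$. By (9), it changes every $g_u$, and hence $R$, by $O(\delta)$.

So in $\mathbb E_P\langle s_v-g_v,R\rangle$, we may replace $R$ by its value with $v$ moved to the front, at a cost of $O(\delta)$. That value depends only on the order of the other players. Conditioning on this order bounds the expression by $O(\mathbb E_Pt_v+\delta)$. Therefore

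$$\mathbb E_P\|R\|^2=O\Big(\delta+\sum_va_v\,\mathbb E_Pt_v\Big)=O(\sqrt\delta).$$

Apply this with $a_v=J_{uv}$ and with $a_v=1/N$. For every merged player $u$, we obtain

$$\mathbb E_P\Big\|q_u-\sum_{v\ne*}J_{uv}g_v\Big\|=o(1),\qquad\mathbb E_P\|\bar g\|=o(1),\quad\text{where }\bar g=\frac1N\sum_{v\ne*}g_v .\tag{10}$$

*Step 3: the average player is nearly uniform.* Insert (9) into Lemma 4, integrate by parts, and use (10). For every ordinary $v$,

$$\pi^2\,\mathbb E_P\|g_v\|^2\le\mathbb E_P\!\int g_v'\psi+\sum_{u\ne*}J_{vu}\,\mathbb E_P\langle g_v,g_u\rangle+o(1).\tag{11}$$

Let $X=N^{-1}\sum_{v\ne*}\mathbb E_P\|g_v\|^2$. Sum (11) over $v$ and divide by $N$.

The function $\psi$ has total variation $O(1)$, so $|\int\bar g'\psi|=O(\|\bar g\|_\infty)$. This has expectation $o(1)$ by (7) and (10). The second term is at most $\kappa X$, because $J$ is symmetric and its ordinary rows sum to at most $\kappa$.

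Thus $(\pi^2-\kappa)X\le o(1)$, and so $X=o(1)$. Equations (8) and (10) now give $\mathbb E_P\|\psi\|=o(1)$.

*Step 4: every player is nearly uniform.* Since $g_v'$ is bounded, the first term on the right of (11) is now $o(1)$ for each $v$. Choose $v$ maximizing $\mathbb E_P\|g_v\|^2$. Then (11) gives $(\pi^2-\kappa)\max_v\mathbb E_P\|g_v\|^2\le o(1)$. Finally, (10) with $u=*$ gives $\mathbb E_P\|q_*\|=o(1)$. ∎

## Appendix D: Proof of Theorem 3

### A. A Hard Quadratic Program

For a symmetric $\ell\times\ell$ matrix $A$ with zero diagonal, let $\mathrm{OPT}(A)=\max_{x\in[-1,1]^\ell}x^\top Ax$. The maximum is attained on $\{\pm1\}^\ell$. The next lemma is the reduction of [22] with constant parameters. We prove it because we need this normalization.

*Lemma 6: For every $C>1$ there is $\vartheta>0$ such that, for matrices with $\sum_{ij}|A_{ij}|\le1$, it is NP-hard to distinguish $\mathrm{OPT}(A)\ge\vartheta$ from $\mathrm{OPT}(A)\le\vartheta/C$.*

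*Proof:* A label cover instance is a bipartite graph with a map $\pi_{uv}:[q]\to[q]$ on each edge. A labeling satisfies the edge if $\pi_{uv}$ sends the label of $u$ to that of $v$. For every $\eta>0$ there is $q$ such that it is NP-hard to distinguish fully satisfiable instances from those in which at most an $\eta$ fraction of edges can be satisfied [24], [25].

Give each vertex $R$ tables of variables $f_v^1,\dots,f_v^R:\{\pm1\}^q\to[-1,1]$, with average $f_v$. Under the uniform measure, put $\hat f(l)=\mathbb E[f(y)y_l]$ and $\Pi f=f-\sum_l\hat f(l)y_l$. Define

$$p_v=R^{-2}\sum_{s\ne s'}\langle\Pi f_v^s,\Pi f_v^{s'}\rangle\ge\|\Pi f_v\|^2-\frac1R .$$

With $\Lambda=q2^q$ and $R=\lceil2\Lambda/\eta\rceil$, consider the average over edges

$$\Phi=\mathbb E_{uv}\Big[\sum_l\hat f_u(l)\hat f_v(\pi_{uv}(l))-\Lambda(p_u+p_v)\Big].$$

This quadratic form contains no squared variable. The sum of its absolute coefficients is at most a constant $C_\eta$. A satisfying labeling gives $\Phi=1$, by taking every table at $v$ to be the coordinate function of its label.

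Conversely, call $v$ good if $\|\Pi f_v\|^2\le2^{-q}$. An edge with a bad endpoint contributes at most $2\Lambda/R\le\eta$. For good $v$, we have $\sum_l|\hat f_v(l)|\le1+\|\Pi f_v\|_\infty\le2$. So we can independently give each good $v$ the label $l$ with probability at least $|\hat f_v(l)|/2$.

An edge with two good endpoints then contributes at most $\eta$ plus four times its probability of being satisfied. Thus $\Phi\le5\eta$ in the negative case. Take $\eta=1/(5C)$ and divide $\Phi$ by $C_\eta$. ∎

### B. Communities Separate Above the Threshold

Choose rational $\kappa_1\ge0$ and $\kappa_2,\theta>0$ with $\kappa_1+\kappa_2+4\theta<\kappa_0$. In case (a), require $\kappa_1>4$. In case (b), require $\kappa_1=0$, $\kappa_2>\pi^2$ and $8\theta\le\delta\kappa_2$.

Let $r=2\ell$, $m=r^3$ and $N=rm$. Partition the players into communities $B_1,\dots,B_r$ of size $m$. In this appendix $o(1)$ refers to $\ell\to\infty$, and we may pad $A$ with zeros to make $\ell$ large. Define

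$$h(y)=\kappa_1\big(y-\tfrac12\big)_++\frac{\kappa_2y^2}2,\qquad G_0(S)=\frac1r\sum_ih\Big(\frac{|S\cap B_i|}m\Big).$$

Let $\mu_0$ be the distribution (1) for $G_0$. The *profile* of community $i$ is $g_i(k)=|S_k\cap B_i|/m-k/N$. The profiles lie in $[-1,1]$ and sum to zero.

*Lemma 7: There is $\xi>0$, depending only on $h$ and $\kappa_0$, such that for large $\ell$, with $\mu_0$-probability at least $1/2$, some $k$ satisfies $\frac1r\sum_i|g_i(k)|\ge\xi$.*

*Proof:* Let $F(t)=\min(t,1-t)$ in case (a), and $F(t)=\sin(\pi t)/\pi$ in case (b). For small $s>0$, give the players independent arrival times with distribution function $t+sF(t)$ in half of the communities and $t-sF(t)$ in the other half. Order the players by arrival time.

By data processing, the relative entropy of this ordering with respect to the uniform one is at most $Nc_s$, where

$$c_s=\frac{s^2}2\int F'^2+O(s^4).$$

The two distribution functions average to $t$. So the Glivenko–Cantelli theorem shows that $H=\sum_kG_0(S_k)$ has expectation $N(\int h+b_s+o(1))$, where

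$$b_s=\int_0^1\Big[\frac{h(t+sF)+h(t-sF)}2-h(t)\Big]dt .$$

In case (a), $\int F'^2=1$, and the first term of $h$ alone gives $b_s\ge\kappa_1s^2/(8(1+s))$. In case (b), $\int F'^2=\pi^2\int F^2$ and $b_s=\frac12\kappa_2s^2\int F^2$. Since $\kappa_1>4$ or $\kappa_2>\pi^2$, respectively, we can fix $s$ with $b_s>c_s$.

Put $\xi=(b_s-c_s)/(2\kappa_0)$. The Gibbs variational inequality gives

$$\ln\mathbb E_{\rm unif}\exp H\ge N\Big(\int h+2\kappa_0\xi-o(1)\Big).$$

The function $h$ is $\kappa_0$-Lipschitz. So an ordering with no $k$ as in the lemma has $H\le N(\int h+\kappa_0\xi+o(1))$. These orderings have total $\mu_0$-probability at most $\exp(-N(\kappa_0\xi-o(1)))$. ∎

### C. The Reduction

Given $A$ as in Lemma 6, put

$$b_i(u)=\frac{\mathbf 1[u\in B_i]}m-\frac1N,\qquad K_{uv}=\sum_{i,j\le\ell}A_{ij}b_i(u)b_j(v).$$

Then $|K_{uv}|\le m^{-2}$ and $\sum_{u,v}|K_{uv}|\le4$. Take $\alpha=1$ and

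$$G(S)=G_0(S)+\theta\sum_{u,v\in S,\ u\ne v}\Big(\frac1{N^2}+\frac{K_{uv}}{r^2}\Big).$$

**The instance is in the class.** Each added weight lies in $[0,2\theta/N^2]$. So $G$ is supermodular, with strength at most $\kappa_1+\kappa_2+4\theta$.

In case (b), $G$ is additive after removing a multiple of $|S|$, which does not affect $\mu$. The matrix $J_{uv}=N(w_{uv}+w_{vu})$ has entries at most $\kappa_0/m$ and row sums in $[\kappa_2(1-1/m),\kappa_2+4\theta]$. The network is therefore $\delta$-balanced for large $\ell$.

In case (a), $G$ also contains the bonus $\frac{\kappa_1}N\sum_i(|S\cap B_i|-m/2)_+$. The nonempty sets $S\cap B_i$ are the connected components, within $S$, of the links heavier than $2\theta/N^2$. So the bonus is a nondecreasing function of the preference graph on $S$.

**The distribution encodes $A$.** Write $\langle g,g'\rangle=N^{-1}\sum_{k=1}^Ng(k)g'(k)$. Since $g_i(k)=\sum_{u\in S_k}b_i(u)$,

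$$X(\sigma):=\sum_{i,j\le\ell}A_{ij}\langle g_i,g_j\rangle=\frac1N\sum_k\sum_{u,v\in S_k}K_{uv}.$$

Restoring the terms with $u=v$ changes $\sum_kG(S_k)$ by at most $\theta$. As $N/r^2=r^2$,

$$\mu(\sigma)\propto\mu_0(\sigma)\exp\big(\theta r^2X(\sigma)+O(1)\big).\tag{12}$$

Set $c=(\xi/4)^3$, and apply Lemma 6 with $C=4/c$. In the negative case, every ordering has $X\le\mathrm{OPT}(A)\le c\vartheta/4$.

In the positive case, fix $x\in\{\pm1\}^\ell$ with $x^\top Ax\ge\vartheta$. Take an ordering and an index $k$ as in Lemma 7. Let $I_{+}$ contain the $\ell$ communities with the largest $g_i(k)$, and let $I_{-}$ contain the rest. Their average profiles are $g^*$ and $-g^*$.

If $y$ is a median of the $g_i(k)$, then

$$r\,g^*(k)=\sum_i|g_i(k)-y|\ge\frac12\sum_i|g_i(k)|\ge\frac{r\xi}2 .$$

The first inequality uses $r|y|=|\sum_i(y-g_i(k))|$. The profile $g^*$ changes by $1/N$ per step and vanishes at $N$. Hence $\|g^*\|^2\ge c$.

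Assign to each index $i\le\ell$ a random community from $I_{x_i}$, without replacement. For $i\ne j$, the assigned profiles have expected inner product $x_ix_j\|g^*\|^2+O(1/\ell)$. Therefore some relabeling of the communities turns this ordering into one with $X\ge c\vartheta-O(1/\ell)$.

All $r!$ relabelings preserve $\mu_0$, so

$$\mu_0\big(X\ge c\vartheta-O(1/\ell)\big)\ge\frac1{2\,r!}.$$

By (12),

$$\mu\Big(X\le\frac{3c\vartheta}4\Big)\le2\,r!\,\exp\Big(-\theta r^2\Big(\frac{c\vartheta}4-o(1)\Big)\Big)=o(1).$$

Since $|X|\le1$, the positive case has $\mathbb E_\mu X\ge3c\vartheta/4-o(1)$.

**The values reveal $\mathbb E_\mu X$.** The number of prefixes containing both $u$ and $v$ is one more than the number of players arriving after both. The diagonal terms contribute at most $N/m^2=o(1)$ to $X$. Hence

$$\mathbb E_\mu X=\frac1N\sum_{u,v,n\ \text{distinct}}K_{uv}\,\phi_n(V_{uvn})+o(1).$$

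Suppose each of these values can be estimated within $\epsilon=c\vartheta/20$. Amplify the success probability by taking medians. We then obtain $\mathbb E_\mu X$ within $c\vartheta/5+o(1)$, which separates the two cases. Thus NP $\subseteq$ BPP, and so NP = RP.

**Exponential preferences.** Start from the additive instance in (b). Divide its weights by $N^2$, and use the exponential preference with $\alpha=N^2$. The new function is

$$N^2\exp\big(w(S)/N^2\big)=N^2+w(S)+O(N^{-2}),$$

where $w$ denotes the original weights. This changes $\mu$ and $\kappa$ by factors $1+o(1)$ and preserves balance. The same reduction therefore applies. ∎
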